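# Multiclass Learning From Labelers Who Never Overlap

Claude

*Autonomous unpublished manuscript*

***Abstract*— Training data are often divided among labelers who share no instance, and some of these labelers answer at random. The usual treatment pools all labels and then needs extra assumptions to identify the proportion $\gamma$ of random ones. We ask what is gained by remembering which labels came from the same person. We show that two labels per person suffice to learn the classifier that is optimal for the clean data, with no assumption on the clean distribution. Suppose that $L$ labelers supply $n$ labels in equal shares, the loss class has pseudodimension $d$, and $\gamma\le0.9$. The minimax excess clean risk then has order $\sqrt{(d+\gamma\sqrt L)/n}$, and the term $\gamma\sqrt L$ disappears exactly when the loss is symmetric. More generally, we determine the minimax risk up to constant factors for every nontrivial bounded loss and every number of accurate labelers, down to one. A single rule attains it without knowing $\gamma$, and the rate can be achieved with nonnegative example weights. We also find the sample size needed to estimate $\gamma$ on a finite instance space, which is sublinear in the size of that space.**

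***Index Terms*— Crowdsourcing, importance reweighting, label noise, minimax risk, multiclass classification.**

## I. Introduction

Large labeled data sets are rarely the work of one person. A requester typically cuts the data into pieces and pays a different worker for each piece. Some workers then choose labels without looking at the instances. Since no instance is labeled twice, they cannot be exposed by comparing answers.

Wang, Liu, and Tao [1] start from this situation. They pool the labels, model the result as symmetric label noise with a proportion $\gamma$ of random labels, and correct any surrogate loss by importance reweighting. Their estimate of $\gamma$ requires an instance at which some class has clean probability zero, and it requires an estimate of the whole noisy posterior. Some assumption is unavoidable after pooling, because an informative distribution with many random labels looks exactly like a less informative one with few.

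Pooling discards something that the requester knows, namely who supplied each label. In this paper, we determine the value of that information. Judging the labelers one by one is of little use if each supplies only two labels. However, an average over all labels measures the number of accurate labelers times the signal, while products of two labels from the same person measure that number times the squared signal. Together they separate the two factors. The separation is unstable when the signal is weak, but then little correction is needed. Balancing these effects shows that $L$ labelers cost as much as $\gamma\sqrt L$ additional parameters.

Section II reviews related work. Section III formulates the problem and states the minimax rate. Section IV constructs the learning rule and the estimators of $\gamma$. Section V proves the matching lower bound, and Section VI concludes.

## II. Related Work in the Literature

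With known noise rates, the clean risk can be recovered by unbiased losses [2], [3] or by reweighting [4]. Symmetric losses need no correction under uniform noise [5]. For other losses, unknown rates are usually identified through irreducibility or anchor conditions [1], [4], [6], and convergence rates require further distributional assumptions [7]. Repeated labels of the same instance offer another route [8], [9], which our setting excludes.

Labelers without overlap were studied by Dekel and Shamir [10] and by Khetan *et al.* [11], who assess each labeler against a trained classifier. The closest distribution-free results concern untrusted batches [12]–[14]. There, a minority $\gamma$ of the batches, each of size $b$, is adversarial, and an error of order $\gamma/\sqrt b$ remains however many batches are collected. For the random labelers of [1], we replace this term by $\sqrt{\gamma/b}\,L^{-1/4}$ and prove that the replacement is optimal. We also remove the need for an accurate majority.

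Several of our ingredients have known relatives. Grouped observations identify mixtures through their product moments [15], [16]. Gadat *et al.* [17] quantify the instability of a parametric two-component mixture whose unknown component approaches the known one, which is the source of our fourth root. Logarithmic transitions like ours occur for functionals of sparse Gaussian means [18], [19]. Our lower bound adapts the second-moment method of sparse detection [20]. Kong and Valiant [21] showed that the attainable accuracy can be estimated before a predictor can be learned. To our knowledge, the minimax risk of the present learning problem has not been determined before.

## III. Formulation of Multiclass Classification With Grouped Labels

Let $D$ be an arbitrary distribution on $\mathcal X\times\{1,\dots,m\}$. Let $U$ have the same instance marginal and an independent uniform label. Each of $L$ labelers supplies $b$ examples, so there are $n=Lb$ examples, all independent. The labelers in an unknown set $S$ are *accurate* and their examples follow $D$. The others are *random* and their examples follow $U$. We write
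$$k=|S|\ge1,\qquad \gamma=1-k/L .$$
The learner sees who supplied each example, but does not know $D$, $S$, or $k$.

Let $\ell(u,y)\in[0,1]$ be the loss of prediction $u$ on label $y$. For $f$ in a hypothesis class $F$, put $\ell_f(x,y)=\ell(f(x),y)$ and $R(f)=\mathbb E_D\ell_f$. We assume that $\{\ell_f\}$ has pseudodimension at most $d\ge1$. We also assume the usual measurability conditions and that extrema are attained, both of which are automatic for finite $F$.

The loss is *nontrivial* if $\ell(u,\cdot)-\ell(u',\cdot)$ is nonconstant for some $u,u'$. It is *symmetric* if $\sum_y\ell(u,y)$ does not depend on $u$. Put $\alpha_\ell=0$ for a symmetric loss and $\alpha_\ell=1$ otherwise.

For a given $F$, consider the infimum of the values $\varepsilon$ for which some rule returns $\hat f\in F$ with
$$P\big(R(\hat f)-\inf_FR\le\varepsilon\big)\ge0.9$$
for every $D$ and every set of *at least* $k$ accurate labelers. The minimax risk $\mathcal E$ is the supremum of this quantity over $\mathcal X$ and $F$. Define
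$$\rho^2=\frac d{kb}+\frac1b\log\Big(1+\frac{dL}{k^2}+\alpha_\ell\frac{\gamma\sqrt L}{k}\Big).\tag{1}$$
Theorems 3 and 4 show that, for every nontrivial loss and all $b\ge2$ and $1\le k\le L$,
$$c_\ell\min\{1,\rho\}\le\mathcal E\le C\min\{1,\rho\}.\tag{2}$$
If $\gamma\le0.9$, then $\rho^2$ has the order of $(d+\alpha_\ell\gamma\sqrt L)/n$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a subscript names a parameter. We call an event *likely* if its probability is at least $0.999$.

We separate each loss into its label average and the remainder:
$$\bar\ell_f(x)=\frac1m\sum_y\ell_f(x,y),\qquad g_f=\ell_f-\bar\ell_f,\qquad G=\{g_f:f\in F\}.$$
Then $|g_f|\le1$ and $\mathbb E_Ug_f=0$. With $\theta(g)=\mathbb E_Dg$, we have
$$R(f)=\mathbb E\bar\ell_f(X)+\theta(g_f).\tag{3}$$
The first term involves no labels, so the task is to estimate $\theta$. We call $\Delta=\sup_G|\theta(g)|\le1$ the signal.

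A *block* consists of $s$ examples from each labeler. For a block, let $Z_i(g)$ be the mean of $g$ over the examples of labeler $i$, and let $e_i(g)=Z_i(g)-\mathbf 1_{i\in S}\,\theta(g)$.

*Lemma 1:* Fix $a\in\mathbb R^L$, a set $A$ of labelers, and $t>0$. Each of the following holds with probability at least $1-e^{-t}$:
$$\sup_G\Big|\sum_ia_ie_i(g)\Big|\le C\|a\|_2\sqrt{\frac{d+t}s},\qquad \sup_G\sum_{i\in A}e_i(g)^2\le C\,\frac{|A|+d+t}s .$$

*Proof:* By Haussler's theorem [22], $\{\ell_f\}$ has an $\varepsilon$-cover in $L_1(P)$ of size at most $e(d+1)(2e/\varepsilon)^d$ for every probability measure $P$. Let $P'$ be the average of $P$ and $P_X\times\text{uniform}$. Then $\|g_f-g_{f'}\|_{L_2(P)}\le2\|\ell_f-\ell_{f'}\|_{L_2(P')}$. Hence the covering numbers satisfy
$$\log\mathcal N(G,L_2(P),\varepsilon)\le Cd\log(2/\varepsilon),\qquad0<\varepsilon\le1.\tag{4}$$

Apply symmetrization and Dudley's entropy bound [23], with $P$ weighting the examples of labeler $i$ in proportion to $a_i^2$. The first supremum then has mean at most $C\|a\|_2\sqrt{d/s}$. One example of labeler $i$ changes it by at most $2|a_i|/s$, so the bounded differences inequality gives the first claim. The second follows by a union bound over a $1/2$-net of the unit sphere of $\mathbb R^A$ with at most $5^{|A|}$ points. □

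The classes $\{\ell_f\}$ and $\{\bar\ell_f\}$ also satisfy (4), so the same argument controls their empirical means.

## IV. Multiclass Classification With Paired Labels

### A. Estimation of the Clean Risk

Fix a set $A$ containing $\kappa=|A\cap S|\ge1$ accurate labelers, and put
$$\lambda=\lambda(A)=\frac{|A\cap S|}{\sqrt{|A|}},\qquad\gamma_A=1-\frac\kappa{|A|}.$$
Take two disjoint blocks, with means $Z_i$ and $Z_i'$. Let $T(g)=\sum_{i\in A}Z_i(g)$, let $\hat g$ maximize $|T|$ over $G$, and put $T_*=|T(\hat g)|$. Define
$$Q=\sum_{i\in A}Z_i(\hat g)Z_i'(\hat g),\qquad\tau=4\Big(\frac1s\sum_{i\in A}Z_i(\hat g)^2\Big)^{1/2},\qquad\eta=C_1\sqrt{\frac{|A|d}s},$$
where $C_1$ is a sufficiently large absolute constant. Our estimate of $1/\kappa$ is
$$\omega=\max\Big\{\frac1{|A|},\ \frac{Q-\tau}{(T_*+2\eta)^2}\Big\},\tag{5}$$
and our estimate of $\theta$ is $\omega T$. The margins $\tau$ and $\eta$ prevent overcorrection when the signal is weak.

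*Lemma 2:* With probability at least $0.99$, we have $\sup_G|T-\kappa\theta|\le\eta$ and
$$0\le1-\kappa\omega\le\min\Big\{\gamma_A,\ \frac{C\sqrt d}{\lambda\Delta\sqrt s}+\frac C{\lambda s\Delta^2}\Big\},\tag{6}$$
$$\sup_G|\omega T-\theta|\le C\min\Big\{\frac{\sqrt d}{\lambda\sqrt s}+\sqrt{\frac{\gamma_A}{\lambda s}},\ \ \Delta+\sqrt{\frac d{|A|s}}\Big\}.\tag{7}$$

*Proof:* Put $T_S=\sum_{i\in A\cap S}Z_i$ and $Q_0=\theta(\hat g)T_S(\hat g)$. The following four events are likely:
$$\sup_G|T-\kappa\theta|\le\eta,\qquad\sup_G|T_S-\kappa\theta|\le\eta,$$
$$\tau\le C\Big(\Delta\sqrt{\kappa/s}+\sqrt{|A|+d}\,/s\Big),\qquad|Q-Q_0|\le\tau .$$
The first three follow from Lemma 1. Given the first block, $Q$ has mean $Q_0$, and Hoeffding's inequality bounds the failure probability of the fourth by $2e^{-8}$. We work on the intersection of these events, where $|T_*-\kappa\Delta|\le\eta$.

First,
$$Q-\tau\le Q_0\le\Delta(\kappa\Delta+\eta)\le\Delta(T_*+2\eta).\tag{8}$$
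Since $\kappa\Delta\le T_*+\eta$, this gives $\kappa\omega\le1$. The bound $1-\kappa\omega\le\gamma_A$ follows from $\omega\ge1/|A|$.

Next, put $r=\eta/(\kappa\Delta)=C_1\sqrt d/(\lambda\Delta\sqrt s)$. The rest of (6) is trivial unless $r\le1/12$. In that case, $\kappa|\theta(\hat g)|\ge\kappa\Delta-2\eta$, so $\kappa Q_0\ge(\kappa\Delta-3\eta)^2$. Also, $\kappa\Delta\le T_*+2\eta\le\kappa\Delta+3\eta$. Therefore
$$\kappa\omega\ge\Big(\frac{1-3r}{1+3r}\Big)^2-\frac{2\tau}{\kappa\Delta^2}\ge1-12r-C\Big(r+r^2+\frac1{\lambda s\Delta^2}\Big),$$
where the last step uses the bound on $\tau$ and $\lambda^2\le\kappa$. This proves (6).

We have $|\omega T-\theta|\le\eta/\kappa+(1-\kappa\omega)\Delta$. Combining this with (6) and $\min\{x,y+z\}\le y+\sqrt{xz}$ gives the first bound in (7). For the second, if $\omega=1/|A|$, then $\omega T_*\le\Delta+\eta/|A|$. Otherwise, (8) gives $\omega T_*\le\Delta$. □

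### B. Estimation of $\gamma$

Take $A=[L]=\{1,\dots,L\}$ and $s=\lfloor b/2\rfloor$, and put $\hat\gamma=1-1/(L\omega)$.

*Theorem 1:* For $b\ge2$ and every $D$, with probability at least $0.99$,
$$0\le\gamma-\hat\gamma\le\frac C{1-\gamma}\Big(\frac1\Delta\sqrt{\frac dn}+\frac1{\Delta^2\sqrt{nb}}\Big).$$

*Proof:* We have $\gamma-\hat\gamma=(1-k\omega)/(L\omega)$ and $L\omega\ge1$. Apply (6) with $\lambda=(1-\gamma)\sqrt L$. □

Without its additional condition, [1, Th. 1] bounds $\gamma$ only from above. Paired labels give a lower confidence bound, which converges at the parametric rate whenever $\Delta>0$.

Even without a useful hypothesis class, $\gamma$ can be estimated when most instances have never been seen.

*Theorem 2:* Let $X$ be uniform on $M$ points, $b\ge2$, and $L\ge50$. Consider all $D$ and $S$ with $\gamma\le3/4$ and
$$\zeta:=\mathbb E\sum_y\big(P_D(y|X)-1/m\big)^2\ge\frac1{2m^2}.$$
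Put $n_*=\sqrt M+(M^2/b)^{1/3}$. Estimating $\gamma$ within $0.1$ with probability $0.9$, uniformly over this family, is possible if $n\ge C_mn_*$ and impossible if $n\le cn_*$.

*Proof:* Suppose $n\ge C_mn_*$ and $b\ge3$. Take three blocks with $s=\lfloor b/3\rfloor$. From the examples $(X_t,\hat Y_t)$ of the first block, form
$$h(x,y)=\sum_t\mathbf 1_{x=X_t}\big(\mathbf 1_{y=\hat Y_t}-1/m\big).$$
Then $\mathbb E_Uh=0$. The sum $M\theta(h)=\sum_t(P_D(\hat Y_t|X_t)-1/m)$ has mean $ks\zeta$ and variance at most $n$, so $\theta(h)\ge c_mn/M$ is likely.

Let $N_x$ count the occurrences of $x$ in this block. Under both $D$ and $U$, the second moment of $h$ is at most $V=M^{-1}\sum_xN_x^2$, and $\mathbb EV\le n/M+n^2/M^2$. Hence $V/\theta(h)^2\le C_m(1+M/n)$ with probability at least $0.998$.

Compute $T=\sum_iZ_i(h)$ and $Q=\sum_iZ_i(h)Z_i'(h)$ on the other two blocks. Given $h$, their means are $k\theta(h)$ and $k\theta(h)^2$. Their variances are at most $LV/s$ and $L(V^2/s^2+2\theta(h)^2V/s)$. By Chebyshev's inequality, it is likely that both relative errors are at most
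$$C_m\Big(\frac1{\sqrt n}+\frac{\sqrt M}n+\frac M{n^{3/2}b^{1/2}}\Big).$$
This is below $0.01$ when $n/n_*$ is large enough, and then $1-T^2/(LQ)$ is within $0.05$ of $\gamma$. For $b=2$, form $h$ from a random half of the labelers and compute the estimate on the other half. Since $L=n/2$ is large, it is likely that the proportion of random labelers in each half is within $0.01$ of $\gamma$.

For the converse, let $\psi=(1,-1,0,\dots,0)$ and $P_D(y|x)=(1+\delta\sigma_x\psi(y))/m$, with independent uniform signs $\sigma_x$. Let each labeler be accurate independently with probability $\pi$. Compare $(\pi,\delta)=(1,1/2)$ with $(1/2,1)$. In the first case $\gamma=0$. In the second, $\gamma\in[1/4,3/4]$ with probability above $0.99$.

Call an example *repeated* if another example has the same instance. Condition on instances for which no labeler has two repeated examples. After averaging over their signs, the labels of unrepeated examples are uniform and independent of the rest. The repeated examples have distinct labelers, so their joint law depends only on $\pi\delta$. The two cases thus have the same conditional law.

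The remaining instance configurations have probability at most
$$\min\{n^2/M,\ nb/M+bn^3/M^2\}.$$
If $n\le cn_*$, this is below $0.1$, by the first entry when $b\ge\sqrt M$ and by the second otherwise. The two laws are then within $0.1$ in total variation, which rules out the required estimator. □

### C. Selection of Labelers

When accurate labelers are rare, we first look for a set $A$ with larger $\lambda(A)$. Let $b\ge5$ and $s=\lfloor b/5\rfloor$. The selection uses three blocks, leaving two for (5).

*1) Test Functions:* Let $P_1$ be the empirical distribution of the instances of block 1, paired with a uniform label. For $1\le j\le s$, use (4) to choose a $2^{-j}$-net $G_j\subseteq G$ in $L_2(P_1)$ with $\log|G_j|\le Cdj$. Let $h_j$ maximize $|\sum_iZ_i(h)|$ on block 1 over
$$H_j=\{g-g':\ g,g'\in G,\ \|g-g'\|_{L_2(P_1)}\le2^{-j}\}.$$
Put $G_j^+=G_j\cup\{h_j\}$.

*2) Costs:* Using block 2, form $A_{j,h}=\{i:|Z_i(h)|\ge\sqrt{j/s}\}$ for $h\in G_j^+$. Give each nonempty set $A$ the smallest applicable cost among the following:

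- $|A|\log(e^2L/|A|)$, for any $A$;
- $j+\log|G_j^+|$, if $A=A_{j,h}$;
- $0$, if $A=[L]$.

Then $\sum_Ae^{-\mathrm{cost}(A)}\le3$. Put $p(A)=C_2\sqrt{(d+\mathrm{cost}(A))/s}$, with $C_2\ge1$ sufficiently large.

*3) Choice:* Using block 3, compute
$$J(A)=|A|^{-1/2}\sup_G\Big|\sum_{i\in A}Z_i(g)\Big|.$$
Give $[L]$ the score $J([L])+p([L])$, and every other set the score $J(A)-p(A)$. Let $\hat A$ have the highest score, with ties resolved in favor of $[L]$.

*Lemma 3:* Put $\Lambda=\log(1+dL/k^2)$. There is an absolute constant $C_3$ such that, with probability at least $0.99$:

(a) $\lambda(\hat A)\ge k/\sqrt L$, and either $\hat A=[L]$ or $d/(|\hat A|s)\le\Delta^2$;

(b) if $dL\ge k^2$ and $s\Delta^2\ge C_3(d/k+\Lambda)$, then $\lambda(\hat A)^2\ge\min\{k,d\}/4$.

*Proof:* Condition on blocks 1 and 2, and apply Lemma 1 with $t=\mathrm{cost}(A)+9$. It is likely that $|J(A)-\lambda(A)\Delta|\le p(A)$ for all $A$. On this event, if $\hat A\ne[L]$, then
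$$\lambda(\hat A)\Delta>J([L])+p([L])\ge\max\{\lambda([L])\Delta,\ \sqrt{d/s}\}.$$
Since $\lambda(\hat A)^2\le|\hat A|$, this proves (a).

On the same event, $\lambda(\hat A)\Delta\ge\lambda(A)\Delta-4p(A)$ for all $A$. For (b), it therefore suffices to find $A$ with
$$\lambda(A)^2\ge\min\{k,d\},\qquad8p(A)\le\lambda(A)\Delta.\tag{9}$$
We choose a large absolute constant $B$, and then choose $C_3$ large in terms of $B$. Note that $\Lambda\ge\log2$.

Suppose first that $k\le Bd$. Then $L/k\le BdL/k^2$, so $\mathrm{cost}(S)\le C_Bk\Lambda$. Thus $p(S)^2\le C_Bk\Delta^2/C_3$, and $A=S$ satisfies (9).

Now suppose that $k>Bd$, and put $j=\lfloor s\Delta^2/100\rfloor\ge C_3\Lambda/200$. We first show that $G_j^+$ contains a function $h$ with $|\theta(h)|\ge\Delta/5$.

Condition on the instances of block 1, which fixes $H_j$. Let
$$E=\mathbb E\sup_{H_j}\Big|\sum_t\epsilon_th(X_t,\hat Y_t)\Big|,$$
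where the sum runs over the random labelers' examples in this block and the $\epsilon_t$ are independent uniform signs. Symmetrization and contraction [23] give
$$\mathbb E\sup_{H_j}\sum_th(X_t,\hat Y_t)^2\le4^{-j}Ls+16E.$$
Splitting Dudley's integral at the Euclidean scale $2^{-j}\sqrt{Ls}$ and using (4), we obtain $E\le C\sqrt{dj}\,(2^{-j}\sqrt{Ls}+\sqrt E)$. Hence $E\le C(2^{-j}\sqrt{djLs}+dj)$.

Each $h(X_t,\hat Y_t)$ in this sum has conditional mean zero. Apply symmetrization and Markov's inequality to the random labelers, and Lemma 1 to the accurate ones. With probability at least $0.998$,
$$\sup_{H_j}\Big|\sum_iZ_i(h)-k\theta(h)\Big|\le C\Big(\sqrt{\frac{kd}s}+2^{-j}\sqrt{\frac{djL}s}+\frac{dj}s\Big).$$
Since $1\le j\le s\Delta^2$ and $\Delta\le1$, the right side is at most
$$Ck\Delta\big(B^{-1/2}+2^{-j}e^{\Lambda/2}+B^{-1}\big)\le k\Delta/5 .$$
Take $g\in G$ with $|\theta(g)|=\Delta$ and its nearest point $g'\in G_j$. If $|\theta(g')|\ge\Delta/5$, take $h=g'$. Otherwise, $g-g'\in H_j$ has $|\theta(g-g')|\ge4\Delta/5$. Then $|\theta(h_j)|\ge2\Delta/5$, and we take $h=h_j$.

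This $h$ is independent of block 2, and it satisfies $|h|\le2$, $\mathbb E_Uh=0$, and $|\theta(h)|\ge2\sqrt{j/s}$. By Hoeffding's inequality, each labeler belongs to the symmetric difference of $A_{j,h}$ and $S$ with probability at most $2e^{-j/8}$. By Markov's inequality, with probability at least $0.998$, the set $A_{j,h}$ contains at least $k/2$ accurate labelers and at most $2000Le^{-j/8}\le k^2/(Bd)$ random ones. Consequently,
$$\lambda(A_{j,h})^2\ge\frac{k^2/4}{k+k^2/(Bd)}\ge\frac{Bd}8,\qquad p(A_{j,h})^2\le\frac{Cdj}s\le Cd\Delta^2 .$$
This gives (9) for large $B$. □

### D. Convergence Analysis

For $b\ge5$, compute $T$ and $\omega$ on the last two blocks of the labelers in $\hat A$. For $2\le b\le4$, use $\hat A=[L]$ and $s=1$. Following (3), let $\hat f$ minimize
$$\hat R(f)=\frac1n\sum_{t=1}^n\bar\ell_f(X_t)+\omega T(g_f).\tag{10}$$

*Theorem 3:* For $b\ge2$ and every $D$ and $S$, with probability at least $0.95$,
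$$R(\hat f)-\inf_FR\le C\min\{1,\rho\}.$$
The same bound is attained by minimizing $\frac1n\sum_t\beta_t\ell(f(X_t),\hat Y_t)$ for suitable nonnegative weights $\beta_t$ computed from the data.

*Proof:* The excess risk is at most $\min\{1,\,2\sup_F|\hat R-R|\}$. It is likely that the first term of (10) has uniform error at most $C\sqrt{d/n}\le C\rho$. We apply Lemma 3, and then Lemma 2 conditionally on $\hat A$.

Suppose $dL\le k^2$. Lemma 3(a) gives $\lambda(\hat A)\ge k/\sqrt L$, and hence $\gamma_{\hat A}\le\gamma$. By (7),
$$\sup_G|\omega T-\theta|^2\le\frac Cb\Big(\frac{dL}{k^2}+\frac{\gamma\sqrt L}k\Big).$$
Both terms in parentheses are at most one, so this is at most $C\rho^2$ when $\alpha_\ell=1$. When $\alpha_\ell=0$, the function $\bar\ell_f$ is a constant independent of $f$. Then $\hat f$ minimizes $T(g_f)$, and its excess risk is at most $2\eta/\kappa\le C\sqrt{dL/(k^2b)}\le C\rho$.

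Suppose $dL>k^2$. Then $\rho^2\ge(\log2)/b$, so we may assume $b\ge5$. If $s\Delta^2<C_3(d/k+\Lambda)$, the second bound in (7) and Lemma 3(a) give a uniform error of at most $C(\Delta+\sqrt{d/n})\le C\rho$. Otherwise, the first bound in (7) and Lemma 3(b) give $C\sqrt{(1+d/k)/b}\le C\rho$.

It remains to construct the weights. For a symmetric loss, $\hat f$ already minimizes the empirical risk on the examples that enter $T$, so weights in $\{0,1\}$ suffice. Otherwise, choose $\beta\in[0,L]^n$ to minimize the uniform distance over $F$ between the weighted empirical risk and $\hat R$.

One feasible choice gives weight $L/k$ to the examples of accurate labelers and zero to the rest. Its weighted risk is likely within $C\sqrt{d/(kb)}$ of $R$. When $\rho$ is below a small constant, we have shown that $\sup_F|\hat R-R|\le C\rho$. The chosen weighted risk is then uniformly within $C\rho$ of $R$. For larger $\rho$, the claim is trivial. □

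Since $\rho$ decreases with $k$, Theorem 3 proves the upper bound in (2).

### E. Two Instantiations

We consider the two losses used in [1], restricted to bounded scores and rescaled to $[0,1]$.

*1) Multinomial Logistic Regression:* This loss is not symmetric. Let $\mathbf y$ be the indicator vector of the label $y$. Up to scaling,
$$g_W(x,y)=-\langle W,\ x(\mathbf y-\mathbf 1/m)^\top\rangle,$$
which is the multiclass form of the factorization in [24]. Let $\Phi_i$ and $\Phi_i'$ be the two block means of $x(\mathbf y-\mathbf 1/m)^\top$, and let $\Phi=\sum_i\Phi_i$. Over a Frobenius ball, $\hat g$ corresponds to the direction of $\Phi$. Apart from the margins and the truncation in (5), the estimated number of accurate labelers is
$$\frac{\|\Phi\|_F^4}{\sum_i\langle\Phi_i,\Phi\rangle\langle\Phi_i',\Phi\rangle}.$$
The objective (10) is convex in $W$, and no posterior probability is estimated.

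*2) One-vs-One Support Vector Machine:* Summing the loss over the labels gives $\sum_{y<y'}\max\{2,1+|u_{yy'}|\}$, where the $u_{yy'}$ are the pairwise scores. Thus $\alpha_\ell=0$ when the scores are confined to $[-1,1]$, and $\alpha_\ell=1$ on any larger interval.

### F. Discussion

For $\gamma\le0.9$, Lemma 2 with $A=[L]$ already attains (2), so labeler selection is unnecessary. For rare accurate labelers, selection improves the term $dL/k^2$ to $d/k+\log(1+dL/k^2)$. It searches over subsets, and we make no claim of computational efficiency for that step.

If $k$ were known exactly, we could use $A=[L]$ and $\omega=1/k$ when $dL\le k^2$. The proof would then give (1) with $\alpha_\ell=0$ for every loss. The last term in (1) is therefore the cost of not knowing $\gamma$.

## V. Lower Bounds

Let $z(x,y)\in[-1,1]$ satisfy $\sum_yz(x,y)=0$ for every $x$. For $0\le\delta\le1/2$, let $D_\delta$ have density $1+\delta z$ with respect to $U$. We compare three laws of the data:

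- under $\mathsf P$, $D=D_\delta$ and $S$ is a uniformly random $k$-subset;
- under $\mathsf P_0$, all examples follow $U$;
- under $\mathsf P_1$, $D=D_{(1-\gamma)\delta}$ and all labelers are accurate, where $\gamma=1-k/L$.

*Lemma 4:* Put $q=\min\{k,L-k\}$. Then
$$\mathrm{KL}(\mathsf P\|\mathsf P_0)\le\min\Big\{kb\delta^2,\ \frac{k^2}L\big(e^{b\delta^2}-1\big)\Big\}.\tag{11}$$
If $2b\delta^2\le1$, then
$$1+\chi^2(\mathsf P\|\mathsf P_1)\le\exp\big(4q^2b^2\delta^4/L\big).\tag{12}$$

*Proof:* For $a,a_1,a_2\in[0,1/2]$,
$$\mathbb E_U\frac{(1+a_1z)(1+a_2z)}{1+az}=1+(a_1-a)(a_2-a)w_a,\qquad w_a=\mathbb E_U\frac{z^2}{1+az}.$$
Here $w_a\le2$ and $w_0\le1$. For independent uniform $k$-subsets $S$ and $S'$, it follows that
$$1+\chi^2(\mathsf P\|D_a^{\otimes n})\le\mathbb E\exp\Big(bw_a\sum_i(\delta\mathbf 1_{i\in S}-a)(\delta\mathbf 1_{i\in S'}-a)\Big).$$

Put $I=|S\cap S'|\le k$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [25, Th. 4]. Thus $\mathbb Ee^{tI}\le\exp\{k^2(e^t-1)/L\}$. Taking $a=0$ and using $\mathrm{KL}\le\log(1+\chi^2)$ proves (11).

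For $a=\delta k/L$, the sum in the exponent equals $\delta^2(I-k^2/L)$. The quantity $I-k^2/L$ is unchanged when both sets are complemented and $k$ is replaced by $L-k$. Hence, for $0\le t\le1$,
$$\mathbb Ee^{t(I-k^2/L)}\le\exp\{q^2(e^t-1-t)/L\}\le\exp(q^2t^2/L).$$
Taking $t=bw_a\delta^2$ proves (12). □

*Theorem 4:* For every nontrivial loss and all $d,b\ge1$ and $1\le k\le L$, we have $\mathcal E\ge c_\ell\min\{1,\rho\}$.

*Proof:* Choose $u,u'$ such that $\varphi=\ell(u,\cdot)-\ell(u',\cdot)$ is nonconstant. Let $\bar\varphi$ be its average over the labels, and put
$$\psi=(\varphi-\bar\varphi)/2,\qquad v=\frac1m\sum_y\psi(y)^2\in(0,1].$$

*The terms involving $d$.* Let $X=(j,r)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$. For $\sigma\in\{\pm1\}^d$, let $f_\sigma(j,r)$ equal $u'$ if $r=\sigma_j$ and $u$ otherwise. This class has $2^d$ members, so its loss class has pseudodimension at most $d$. Take $z((j,r),y)=\sigma_jr\psi(y)$. Under $D_\delta$, the conditional mean of $\varphi$ is $\bar\varphi+2v\delta\sigma_jr$. Therefore
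$$R(f_{\hat\sigma})-R(f_\sigma)=\frac{2v\delta}d\,|\{j:\hat\sigma_j\ne\sigma_j\}|.\tag{13}$$
Choose
$$\delta^2=\min\Big\{\frac14,\ \frac1b\max\Big\{\frac d{8k},\ \log\Big(1+\frac{dL}{8k^2}\Big)\Big\}\Big\}.$$
By (11), $\mathrm{KL}(\mathsf P\|\mathsf P_0)\le d/8$ for every $\sigma$.

Draw $\sigma$ uniformly. Under $\mathsf P_0$, the output $\hat\sigma$ of any rule is independent of $\sigma$, so $\mathbb E_0e^{\langle\hat\sigma,\sigma\rangle/2}\le e^{d/8}$. The variational formula for relative entropy gives $\mathbb E\langle\hat\sigma,\sigma\rangle\le d/2$ under $\mathsf P$. The expected number of wrong coordinates is thus at least $d/4$, so at least $d/8$ are wrong with probability at least $1/7$. By (13), $\mathcal E\ge v\delta/4$, and hence
$$\mathcal E^2\ge c_\ell\min\Big\{1,\ \frac d{kb}+\frac1b\log\Big(1+\frac{dL}{k^2}\Big)\Big\}.\tag{14}$$

*The term involving $\gamma\sqrt L$.* By (14), we may assume that $\alpha_\ell=1$ and $\gamma\sqrt L/k\ge dL/k^2$. Then $\sqrt L\le\gamma k\le q\le2\gamma k$. Choose $b\delta^2=\sqrt L/(4q)$, and put $\delta'=(1-\gamma)\delta$. By (12), $\mathsf P$ and $\mathsf P_1$ have total variation distance below $1/2$.

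Since the loss is not symmetric, there are predictions $o,o'$ with
$$v'=\frac1m\sum_y\big(\ell(o,y)-\ell(o',y)\big)>0.$$
Use the preceding construction with $d=1$ and $\sigma=+1$. Add an instance of mass $\pi$ at which $z=0$, where $f_+$ predicts $o$ and $f_-$ predicts $o'$. Under $D_a$,
$$R(f_+)-R(f_-)=\pi v'-2(1-\pi)va .$$
Choose $\pi$ so that $\pi v'=(1-\pi)v(\delta+\delta')$, which implies $1-\pi\ge v'/2$. Then $f_+$ is optimal under $D_\delta$ and $f_-$ is optimal under $D_{\delta'}$. In each case, the wrong choice costs $(1-\pi)v\gamma\delta$.

Every rule makes the wrong choice with probability at least $1/4$ under $\mathsf P$ or under $\mathsf P_1$. Both laws have at least $k$ accurate labelers, so
$$\mathcal E^2\ge c_\ell\gamma^2\delta^2\ge c_\ell\frac{\gamma\sqrt L}{kb}.$$
Combining this with (14) and $\log(1+x+y)\le\log(1+x)+y$ proves the theorem. □

The requirement $b\ge2$ in (2) cannot be dropped. Suppose $b=1$. Making each labeler accurate independently with probability $3/4$ under $D_{1/2}$ gives the same data law as making all labelers accurate under $D_{3/8}$. In the former case, at least half the labelers are accurate with probability at least $1/2$. The two-classifier construction then gives $\mathcal E\ge c_\ell$ for every nontrivial loss that is not symmetric and every $k\le L/2$, however large $L$ is.

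The identifying condition of [1] does not improve these worst-case bounds. Each hard distribution satisfies it after we add a deterministically labeled instance of arbitrarily small mass.

## VI. Conclusion

We determined how well a classifier can be learned from accurate and random labelers who share no instance. With one label per person, the clean optimum cannot in general be identified. With two or more, it can be learned for every distribution, at the minimax rate (1). The rate is attained without knowing the proportion of random labelers and without estimating the posterior probabilities.

The analysis assumes equal workloads and a common distribution for all accurate labelers. Unequal workloads, partly attentive labelers, and efficient selection when accurate labelers are rare remain open.
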